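# SENSITIVE OPTIMALITY IN COUNTABLE STATE MARKOVIAN DECISION PROCESSES: UNIFORM EXPANSIONS IN PLACE OF RECURRENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper concerns Markovian decision processes on a countable state space when the interest rate $\rho$ tends to $0$. For finite action sets and bounded rewards, Kadota [10, Theorem 3] obtained a 0-discount optimal stationary policy under a uniform Doeblin condition (UD). We show that no recurrence condition is needed once the discounted rewards themselves have a suitable expansion. Suppose that, for each fixed initial state, the discounted rewards of the stationary policies can be expanded in integer powers of $\rho$, with a remainder $o(\rho^n)$ uniform in the policy. Then some stationary policy is $n$-discount optimal among all policies. If this holds for every $n$, and the coefficients determine the discounted rewards, some stationary policy is Blackwell optimal. Compact action sets and unbounded rewards are allowed under the usual continuity and growth conditions.

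Section 2 states the conditions. Section 3 proves the existence theorems in a wider form, where $\rho$ may be replaced by any scale $\theta(\rho)$ such that the discounted number of visits to each state is $O(1/\theta)$, uniformly in the stationary policy. Section 4 gives applications. For Doeblin chains with bounded rewards, (UD) is replaced by statewise bounds on the Laurent coefficients of the given reward. With $\theta$ of order $\sqrt\rho$, we obtain a Blackwell optimal policy for a critically loaded queue with polynomial costs and geometrically fading controls, in which every stationary policy is null recurrent. Section 5 compares our conditions with earlier ones. It also shows by examples that the remainder cannot be weakened to $O(\rho^n)$, and that neither the bound on visits nor the determination by coefficients can be dropped.

Several existence theorems beyond [10] are known. Hordijk and Sladký [9] treated sensitive criteria by Liapunov functions for the return to a fixed state. Dekker and Hordijk [4], [5] obtained Blackwell optimal policies for multichain models with compact action sets and unbounded rewards, from weighted norm conditions on deviation matrices and from recurrence conditions. Related results are due to Lasserre [12] and Yushkevich [16], and Kadota [11] allowed countably many periodic classes. As far as we know, all these results require positive recurrent classes and bounds on operators or return times. We use neither stationary distributions nor deviation matrices, and we require no uniformity of the expansion in the initial state.

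The successive reduction of the action sets goes back to Veinott [14]; see also Cavazos-Cadena and Lasserre [3]. Our Lemma 2 is the limit argument of [10]. The new step consists of Lemmas 3 and 4, which carry out the reduction without integrating an expansion against a transition probability.

## 2. Preliminaries.

Let $S$ be countable. For $i\in S$, the action set $A_i$ is a non-empty compact metric space. The rewards $r(i,a)$ and the transition probabilities $p(j\mid i,a)$ are continuous in $a$, and $\sum_jp(j\mid i,a)=1$. Write $p(i,a)v=\sum_jp(j\mid i,a)v_j$. The following standard condition (cf. Wessels [15]) is assumed throughout. For bounded rewards it holds with a constant $w$.

**CONDITION (W).** For each $\rho>0$ there is a vector $w\ge1$ such that $|r(i,a)|\le w_i$, $p(i,a)w\le(1+\rho/2)w_i$, and $p(i,a)w$ is continuous in $a$.

A *policy* $\pi$ may be randomized and history dependent. The *stationary* policies are the elements of the compact metrizable space $F=\prod_iA_i$. For $f\in F$, let $P(f)$ and $r(f)$ be the transition matrix and the reward vector. Let $X_t,a_t$ be the state and the action at time $t=0,1,\dots$. With $\beta=(1+\rho)^{-1}$, put
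$$V_\rho(\pi)_i=\sum_{t\ge0}\beta^{t+1}\,\mathbb E_i^\pi r(X_t,a_t).$$

For a vector $v$ with $\sup_i|v_i|/w_i<\infty$, let
$$\psi_\rho(v;j,a)=r(j,a)+p(j,a)v-(1+\rho)v_j .$$
By Dini's theorem the series $p(j,a)w$ converges uniformly in $a$, so $\psi_\rho$ is continuous in $a$. It also follows, by induction on $t$, that $(P(f)^tr(f))_i$ is continuous in $f$. Hence so is $V_\rho(f)_i$. Telescoping gives
$$V_\rho(\pi)_i-v_i=\sum_{t\ge0}\beta^{t+1}\,\mathbb E^\pi_i\psi_\rho(v;X_t,a_t).\tag{1}$$
Also $\psi_\rho(V_\rho(f);j,f(j))=0$ for $f\in F$.

A *submodel* $B$ is a family of non-empty closed sets $B_i\subset A_i$, and $F_B=\prod_iB_i$. We say that $\pi$ *stays in $B$ from $i$* if $\mathbb P_i^\pi(a_t\in B_{X_t}\text{ for all }t)=1$. By the contraction principle in the norm $\sup_i|v_i|/w_i$, there is a vector $U^B_\rho$ with
$$\max_{a\in B_j}\psi_\rho(U_\rho^B;j,a)=0\qquad(j\in S).\tag{2}$$
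By (1), $U^B_\rho=V_\rho(g)$ for some $g\in F_B$, and $V_\rho(\pi)_i\le (U^B_\rho)_i$ whenever $\pi$ stays in $B$ from $i$.

Let $\tau_K=\inf\{t\ge0:X_t\in K\}$, $\tau_j=\tau_{\{j\}}$ and $\beta^\infty=0$. The matrix $G_\rho(f)=\sum_t\beta^{t+1}P(f)^t$ satisfies
$$G_\rho(f)_{ij}=\mathbb E_i^f[\beta^{\tau_j}]\,G_\rho(f)_{jj}\le G_\rho(f)_{jj}\le1/\rho .\tag{3}$$

The symbols $o$ and $O$ refer to $\rho\to0+$. For vectors they apply to each component separately. A *scale* is a function $\theta=\theta(\rho)>0$ which tends to $0$ with $\rho$. It is *admissible* if
$$\sup_{f\in F}G_\rho(f)_{jj}=O(1/\theta)\qquad\text{for each }j\in S.\tag{4}$$
By (3), *the scale $\theta=\rho$ is admissible in every model.*

A policy $\pi^*$ is *$n$-optimal* if
$$\liminf_{\rho\to0+}\theta^{-n}\bigl(V_\rho(\pi^*)_i-V_\rho(\pi)_i\bigr)\ge0\qquad\text{for all }\pi,\ i.$$
For $\theta=\rho$ this is the $n$-discount optimality of Veinott [14]. For $n=0$ it is 0-discount optimality, whatever the scale. A policy $\pi^*$ is *Blackwell optimal* if for all $\pi,i$ there is $\rho(\pi,i)>0$ such that $V_\rho(\pi^*)_i\ge V_\rho(\pi)_i$ for $\rho<\rho(\pi,i)$. This is the usual countable state form of the criterion of [2]; see [4].

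**CONDITION (E$_n$).** There are an integer $m\le n$ and real numbers $y_k(f)_i$ such that, for each $i\in S$,
$$\sup_{f\in F}\Bigl|V_\rho(f)_i-\sum_{k=m-1}^ny_k(f)_i\,\theta^k\Bigr|=o(\theta^n).\tag{5}$$

We put $y_k=0$ for $k<m-1$. The coefficients are unique. We write (E$_\infty$) if (E$_n$) holds for all $n$; one $m$ then serves for all $n\ge m$. In that case the following condition makes sense.

**CONDITION (Q).** If $f,g\in F$ and $y_k(f)=y_k(g)$ for all $k$, then $V_\rho(f)=V_\rho(g)$ for all $\rho>0$.

Since $V_\rho(f)_i$ is analytic in $\beta\in(0,1)$, (Q) holds if each series $\sum_ky_k(f)_i\theta^k$ converges to $V_\rho(f)_i$ for small $\rho$. The range of convergence may depend on $f$ and $i$.

## 3. Existence of $n$-optimal and Blackwell optimal policies.

In Lemmas 1–4 we assume that $\theta$ is admissible and that (E$_n$) holds.

**LEMMA 1.** *Each $y_k(f)_i$, $k\le n$, is bounded and continuous in $f$. Moreover, (5) holds with $n$ replaced by any smaller integer.*

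PROOF. For each small fixed $\rho$, the sum in (5) is bounded on $F$, because $V_\rho(f)_i$ is. Choose $n-m+2$ such $\rho$ with distinct values of $\theta$. Inverting a Vandermonde matrix shows that every coefficient is bounded. This gives the last assertion. Consequently $y_k(f)_i$ is the limit, uniformly in $f$, of $\theta^{-k}\bigl(V_\rho(f)_i-\sum_{l<k}y_l(f)_i\theta^l\bigr)$. Continuity follows by induction on $k$. ∎

We say that a submodel $B$ has *level $k$* if $y_l$ is constant on $F_B$ for every $l\le k-2$. The full model has level $m$. In Lemmas 2–4, $B$ has level $k$, where $m\le k\le n$. We write $U_\rho=U^B_\rho$, $x=y_{k-1}$ and $h=y_k$. Then, uniformly in $g,g'\in F_B$,
$$V_\rho(g)-V_\rho(g')=\theta^{k-1}\bigl(x(g)-x(g')\bigr)+\theta^k\bigl(h(g)-h(g')\bigr)+o(\theta^k).\tag{6}$$

**LEMMA 2.** *There is $f\in F_B$ such that $x(f)\ge x(g)$ for all $g\in F_B$, and*
$$U_\rho-V_\rho(f)=o(\theta^k).\tag{7}$$

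PROOF. Choose $g_\rho\in F_B$ with $V_\rho(g_\rho)=U_\rho$. Suppose that $g_\rho\to g$ along a sequence of $\rho$ tending to $0$. By (6) and Lemma 1, $x(g)\ge x(g')$ for all $g'\in F_B$. In particular $x(g_\rho)\le x(g)$. Hence, along this sequence,
$$0\le U_\rho-V_\rho(g)\le\theta^k\bigl(h(g_\rho)-h(g)\bigr)+o(\theta^k)=o(\theta^k).$$

Fix one such limit $f$, and let $g$ be any other. Then $x(f)=x(g)$. Along the sequence belonging to $f$ we have $V_\rho(g)\le U_\rho=V_\rho(f)+o(\theta^k)$, so $h(g)\le h(f)$. By (6), the estimate (7) therefore holds along the sequence belonging to $g$. By compactness, every sequence of $\rho$ tending to $0$ has a subsequence of this kind. This proves (7). ∎

The estimate (7) is not uniform in the state, so we may not apply $p(j,a)$ to it. The next lemma replaces $f$ by policies which are uniformly almost optimal and have almost the same discounted hitting probabilities as $f$. Keeping a policy on the set where it is nearly optimal is a device in the spirit of Ornstein [13].

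**LEMMA 3.** *Let $f$ be as in Lemma 2, and let $\delta>0$. There are $e_\rho\in F_B$ such that*

(a) *$V_\rho(e_\rho)_l\ge\max\{V_\rho(f)_l,\ (U_\rho)_l-\delta\theta^k\}$ for all $l$ and $\rho$;*

(b) *as $\rho\to0$, $e_\rho\to f$ and $\mathbb E_l^{e_\rho}\beta^{\tau_j}\to\mathbb P_l^f(\tau_j<\infty)$ for all $l,j$.*

PROOF. Put $\varepsilon=\delta\theta^k$, $D=U_\rho-V_\rho(f)\ge0$ and $Z=\{l:D_l>\varepsilon\}$. Let $e_\rho$ agree with the optimal policy $g_\rho$ on $Z$, and with $f$ outside $Z$. Let $v_l$ be the maximum in (a).

If $l\in Z$, then $v\ge U_\rho-\varepsilon$ with equality at $l$. Hence
$$\psi_\rho(v;l,e_\rho(l))\ge\psi_\rho(U_\rho-\varepsilon;l,g_\rho(l))=\rho\varepsilon\ge0 .$$
If $l\notin Z$, then $v\ge V_\rho(f)$ with equality at $l$, and again $\psi_\rho(v;l,e_\rho(l))\ge0$. Thus (1) gives (a).

By (7), each fixed state lies outside $Z$ for small $\rho$, so $e_\rho\to f$. By (2) we have $\beta P(f)D\le D$. Therefore $\beta^tD_{X_t}$ is a non-negative supermartingale under $f$, and optional stopping yields
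$$\mathbb E_l^f\beta^{\tau_Z}\le D_l/\varepsilon\to0 .$$
The chains of $e_\rho$ and $f$ have the same law up to time $\tau_Z$. So the event $\{\tau_j\le\tau_Z\}$ contributes equally to $\mathbb E_l^{e_\rho}\beta^{\tau_j}$ and $\mathbb E_l^f\beta^{\tau_j}$. Its complement contributes at most $\mathbb E_l^f\beta^{\tau_Z}$ to each. Since $\mathbb E_l^f\beta^{\tau_j}\to\mathbb P_l^f(\tau_j<\infty)$, we obtain (b). ∎

**LEMMA 4.** *Let $f$ be as in Lemma 2. There is a submodel $B'\subset B$ with $f\in F_{B'}$ such that*

(a) *$B'$ has level $k+1$;*

(b) *if $\pi$ stays in $B$ from $i$, but does not stay in $B'$ from $i$, then*
$$\liminf_{\rho\to0+}\theta^{-k}\bigl(U_\rho-V_\rho(\pi)\bigr)_i>0 .$$

PROOF. Fix $j\in S$. For $e\in F_B$ and $a\in B_j$, let $e^a$ be $e$ with its action at $j$ replaced by $a$. Decomposition at the first return to $j$ gives
$$\kappa_\rho(e,a):=\frac1{G_\rho(e^a)_{jj}}=1+\rho-\sum_lp(l\mid j,a)\,\mathbb E^e_l\beta^{\tau_j}.\tag{8}$$
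By (4), there is $c>0$ such that $\kappa_\rho(e,a)\ge c\theta$ for all $e,a$ and all small $\rho$. Applying (1) with $\pi=e^a$ and $v=V_\rho(e)$, we get
$$\psi_\rho(V_\rho(e);j,a)=\kappa_\rho(e,a)\bigl(V_\rho(e^a)_j-V_\rho(e)_j\bigr).\tag{9}$$

Define three continuous functions on $B_j$ by
$$\xi(a)=x(f)_j-x(f^a)_j,\qquad\eta(a)=h(f)_j-h(f^a)_j,$$
$$q(a)=1-\sum_lp(l\mid j,a)\,\mathbb P^f_l(\tau_j<\infty).$$
We have $q\ge0$ and $\xi\ge0$. By (6) and (7), $\eta(a)\ge0$ whenever $\xi(a)=0$. Put
$$B'_j=\{a\in B_j:\ \xi(a)=0,\ q(a)\eta(a)=0\}.$$
This set is closed and contains $f(j)$. Doing this for every $j$ defines $B'$.

To prove (a), let $a\in B'_j$. Since $\kappa_\rho(f,a)\to q(a)$, equations (6) and (9) give $\psi_\rho(V_\rho(f);j,a)=o(\theta^k)$. Suppose that $g\in F_{B'}$ differs from $f$ only on a finite set $J$. Then (1), (3) and (4) give
$$V_\rho(g)_i-V_\rho(f)_i=\sum_{j\in J}G_\rho(g)_{ij}\,\psi_\rho(V_\rho(f);j,g(j))=o(\theta^{k-1}).$$
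Thus $x(g)=x(f)$. Such $g$ are dense in $F_{B'}$, so (a) follows from Lemma 1.

To prove (b), put $\Delta_\rho(j,a)=-\psi_\rho(U_\rho;j,a)$. This is non-negative for $a\in B_j$. We claim that
$$\liminf_{\rho\to0+}\theta^{-k}\Delta_\rho(j,a)>0\qquad\text{for }a\in B_j\setminus B_j'.\tag{10}$$
Take $\delta>0$ and the policies $e_\rho$ of Lemma 3. At every state, $0\le U_\rho-V_\rho(e_\rho)\le\delta\theta^k$. Hence, by (9) and Lemma 3(a),
$$\begin{aligned}\Delta_\rho(j,a)&\ge-\psi_\rho(V_\rho(e_\rho);j,a)-\delta\theta^k\\&\ge\kappa_\rho(e_\rho,a)\bigl(V_\rho(f)_j-V_\rho(e_\rho^a)_j\bigr)-\delta\theta^k .\end{aligned}\tag{11}$$
By Lemma 3(b), (8) and bounded convergence, we have $e_\rho^a\to f^a$ and $\kappa_\rho(e_\rho,a)\to q(a)$.

Suppose first that $\xi(a)>0$. By (6), the difference $V_\rho(f)_j-V_\rho(e_\rho^a)_j$ equals $\theta^{k-1}(\xi(a)+o(1))$. Since $\kappa_\rho\ge c\theta$, the lower limit in (10) is at least $c\,\xi(a)-\delta$.

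Suppose next that $\xi(a)=0$. Then $q(a)>0$ and $\eta(a)>0$. Since $x(f)\ge x(e_\rho^a)$, the same difference is at least $\theta^k(\eta(a)+o(1))$. The lower limit is then at least $q(a)\eta(a)-\delta$. As $\delta$ is arbitrary, (10) holds in both cases.

Now let $\pi$ be as in (b). Choose $t$ with $\mathbb P_i^\pi(a_t\notin B'_{X_t})>0$. By (1),
$$\bigl(U_\rho-V_\rho(\pi)\bigr)_i\ge\beta^{t+1}\,\mathbb E_i^\pi\Delta_\rho(X_t,a_t).$$
Divide by $\theta^k$, and apply Fatou's lemma along a sequence which realizes the lower limit in (b). By (10) the result is positive. ∎

**THEOREM 1.** *Suppose that $\theta$ is admissible and that (E$_n$) holds. Then there is an $n$-optimal stationary policy $f$, which also satisfies $\sup_\pi V_\rho(\pi)-V_\rho(f)=o(\theta^m)$. In particular, (E$_n$) with $\theta=\rho$ implies the existence of an $n$-discount optimal stationary policy.*

PROOF. Let $B^m$ be the full model. For $k=m,\dots,n$, apply Lemmas 2 and 4 to $B^k$. This gives a policy $f_k$ and a submodel $B^{k+1}\subset B^k$ of level $k+1$, with $f_k\in F_{B^{k+1}}$. Write $U^k_\rho=U_\rho^{B^k}$. Since $V_\rho(f_k)\le U_\rho^{k+1}\le U^k_\rho$, we have $U^k_\rho-U^{k+1}_\rho=o(\theta^k)$. Hence
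$$U^k_\rho-V_\rho(f_l)=o(\theta^k)\qquad(m\le k\le l\le n).\tag{12}$$
Take $f=f_n$. The case $k=m$ of (12) is the stated estimate.

Given $\pi$ and $i$, let $k\le n$ be the largest index such that $\pi$ stays in $B^k$ from $i$. If $k=n$, then
$$V_\rho(\pi)_i\le(U^n_\rho)_i=V_\rho(f)_i+o(\theta^n).$$
If $k<n$, then Lemma 4(b) and (12) give
$$\liminf_{\rho\to0+}\theta^{-k}\bigl(V_\rho(f)_i-V_\rho(\pi)_i\bigr)>0,\tag{13}$$
so that $V_\rho(f)_i>V_\rho(\pi)_i$ for small $\rho$. Thus $f$ is $n$-optimal. ∎

**THEOREM 2.** *Suppose that $\theta$ is admissible and that (E$_\infty$) holds. There is a submodel $B^\infty$ with the following properties.*

(a) *A policy is $n$-optimal for all $n$ if and only if it stays in $B^\infty$ from every state.*

(b) *Under (Q), these policies are exactly the Blackwell optimal ones. In particular, a Blackwell optimal stationary policy then exists.*

PROOF. Continue the above construction for all $k\ge m$, and put $B_i^\infty=\bigcap_kB_i^k$. These sets are non-empty by compactness. Every coefficient $y_l$ is constant on $F_{B^\infty}$.

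Take $f\in F_{B^\infty}$. Both $f$ and $f_{k+1}$ belong to $F_{B^{k+2}}$, so their coefficients agree up to order $k$. By (12), $U^k_\rho-V_\rho(f)=o(\theta^k)$ for every $k\ge m$.

If $\pi$ does not stay in $B^\infty$ from $i$, there is a largest $k$ such that it stays in $B^k$ from $i$. Then (13) holds, and $\pi$ is not $k$-optimal.

Suppose that $\pi$ stays in $B^\infty$ from $i$. Apply Lemma 2 to $B^\infty$, once with the reward $r$ and once with $-r$. As the coefficients are constant on $F_{B^\infty}$, we obtain $V_\rho(\pi)_i-V_\rho(f)_i=o(\theta^k)$ for every $k$. Together with (13), this proves (a).

Under (Q), all members of $F_{B^\infty}$ have the same discounted reward. The largest and the smallest discounted rewards within $B^\infty$ are attained in $F_{B^\infty}$. Hence $V_\rho(\pi)_i=V_\rho(f)_i$ for all $\rho$ whenever $\pi$ stays in $B^\infty$ from $i$. Together with (13), this proves (b). ∎

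## 4. Applications to Doeblin chains, slow convergence and a null recurrent queue.

In this section $\|\cdot\|$ is the supremum norm, and $\theta=\rho$ until Theorem 4.

Condition (D) of [10] requires, for each $f\in F$, a finite set $K_f$, an integer $l_f\ge1$ and a number $c_f>0$ such that $\mathbb P_i^f(X_{l_f}\in K_f)\ge c_f$ for all $i$. Let $|r|\le M$. By [10, Theorem 2], (D) gives for each $f$ bounded vectors $y_k(f)$ such that $V_\rho(f)=\sum_{k\ge-1}y_k(f)\rho^k$, with convergence in norm for small $\rho$ depending on $f$.

We first note a consequence of (D) and the product form of $F$. Compare the equivalences between recurrence conditions in [6] and [8].

**LEMMA 5.** *Under (D), there are a finite set $K$ and $T<\infty$ such that $\mathbb E_i^f\tau_K\le T$ for all $i$ and $f$.*

PROOF. It suffices to find a finite $K$ and $l\ge1$ with $\mathbb P_i^f(\tau_K>l)\le1-1/l$ for all $i,f$, since then $T=l^2$ will do. Suppose there are none. Let finite sets $S_l$ increase to $S$. We can choose successively $i_l$, $g_l\in F$ and finite sets $L_l$, disjoint from $S_l\cup L_1\cup\dots\cup L_{l-1}$, such that
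$$\mathbb P^{g_l}_{i_l}(X_0,\dots,X_l\in L_l)>1-1/l .$$
Let $f$ agree with $g_l$ on $L_l$ for every $l$. The same inequalities then hold under $f$. For large $l$ we have $K_f\subset S_l$, $l\ge l_f$ and $1/l<c_f$. Then $\mathbb P^f_{i_l}(X_{l_f}\in K_f)<c_f$, contrary to (D). ∎

**THEOREM 3.** *Suppose that the rewards are bounded and that (D) holds. Let $n\ge-1$. If*
$$\sup_{f\in F}|y_k(f)_i|<\infty\qquad\text{for each }i\in S\tag{14}$$
*holds for $0\le k\le n+1$, there is an $n$-discount optimal stationary policy. If it holds for all $k\ge0$, there is a Blackwell optimal stationary policy.*

PROOF. Omit $f$ from the notation. Comparing coefficients in $(1+\rho)V_\rho=r+PV_\rho$ gives
$$(I-P)y_{-1}=0,\qquad(I-P)y_0=r-y_{-1},\qquad(I-P)y_k=-y_{k-1}\quad(k\ge1).$$
For bounded $y$, stopping at $\tau_K$ and using Lemma 5 yields
$$\|y\|\le\max_{i\in K}|y_i|+T\|(I-P)y\| .$$
Since $\|y_{-1}\|\le M$, induction and (14) show that $\sup_f\|y_k(f)\|<\infty$ for $k\le n+1$.

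For $v=\sum_{k=-1}^{n+1}y_k\rho^k$ we have $r+Pv-(1+\rho)v=-\rho^{n+2}y_{n+1}$. By (1),
$$\Bigl\|V_\rho-\sum_{k=-1}^ny_k\rho^k\Bigr\|\le2\rho^{n+1}\|y_{n+1}\| .$$
Thus (E$_n$) holds, and Theorem 1 applies. If (14) holds for all $k$, we have (E$_\infty$), and (Q) follows from the convergence of the Laurent series. Then Theorem 2 applies. ∎

Under (UD) there is a constant $C$ with $\|y_k(f)\|\le C^{k+1}M$ for all $f$ and $k$; see the proof of [10, Theorem 5]. So Theorem 3 contains [10, Theorem 3]. Unlike (UD), the condition (14) involves only the given reward.

The next result assumes nothing about the classes of the chains.

**COROLLARY 1.** *Let the rewards be bounded. For each $f$ let $x(f)$ be a real vector, and put $d_t(f)=P(f)^tr(f)-x(f)$.*

(a) *Let $n\ge0$. If $\sum_t(t+1)^n|d_t(f)_i|$ converges uniformly in $f$ for each $i$, there is an $n$-discount optimal stationary policy.*

(b) *If $|d_t(f)_i|\le C_i\exp(-c_i\sqrt t)$ for all $f,t,i$, with $c_i>0$, there is a Blackwell optimal stationary policy.*

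PROOF. In both cases $d_t(f)\to0$, so $|d_t(f)_i|\le2M$. We have
$$V_\rho(f)=x(f)/\rho+\sum_td_t(f)(1+\rho)^{-t-1}.$$
By Taylor's formula, the quantity
$$\rho^{-n}\Bigl[(1+\rho)^{-t-1}-\sum_{k=0}^n\binom{t+k}{k}(-\rho)^k\Bigr]$$
is at most $2\binom{t+n}{n}$ in modulus, and it tends to $0$ for each $t$. So the hypothesis of (a) gives (E$_n$), with $y_{-1}=x$ and $y_k=(-1)^k\sum_t\binom{t+k}{k}d_t$ for $k\ge0$.

For (b) it remains to verify (Q). This is the classical determinacy criterion of Hardy [7]. If $f$ and $g$ have the same coefficients, then $b_t=d_t(f)_i-d_t(g)_i$ satisfies $\sum_tb_tt^k=0$ for all $k\ge0$. The function $\sum_tb_t\cos(u\sqrt t)$ is analytic for $|\operatorname{Im}u|<c_i$, and all its derivatives vanish at $0$. It therefore vanishes on the real line. Averaging against $\cos(u\sqrt t)$ gives $b_t=0$ for every $t$. ∎

We now turn to a model with no stationary distribution.

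**THEOREM 4.** *Let $S=\{0,1,\dots\}$. Suppose that the system moves from $j$ to $j+1$ with probability $b(j,a)\in(0,1)$, and otherwise to $\max(j-1,0)$. Suppose that, for a polynomial $R$ and constants $C$ and $0<\lambda<1$,*
$$|b(j,a)-\tfrac12|+|r(j,a)-R(j)|\le C\lambda^j\qquad\text{for all }j,a.$$
*Then every stationary policy is null recurrent, and there is a Blackwell optimal stationary policy.*

PROOF. Condition (W) holds with $w_j$ a multiple of $(1+\rho/2)^j$. By continuity and compactness, $\varepsilon\le b(j,a)\le1-\varepsilon$ for some $\varepsilon>0$. Define $z\in(0,1)$ by $z+z^{-1}=2(1+\rho)$, and take the scale $\theta=1-z$. Then $\rho=\theta^2/(2z)$.

Fix $f$, and write $b_j=b(j,f(j))$ and $r_j=r(j,f(j))$. All bounds and discs below are independent of $f$. Put $\nu_0=1$ and $\nu_{j+1}=\nu_jb_j/(1-b_{j+1})$. This measure is reversible. It is bounded above and away from zero, and $\nu_j=\nu_\infty+O(\lambda^j)$. Since $\sum_j1/(\nu_jb_j)$ and $\sum_j\nu_j$ both diverge, the chain is null recurrent.

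For complex $z$ near $1$, we construct the usual Jost solution of
$$b_ju_{j+1}+(1-b_j)u_{j-1}=\tfrac12(z+z^{-1})u_j\qquad(j\ge1).\tag{15}$$
With $Y_j=z^{-j}(u_j,u_{j+1})^{\mathsf T}$, this equation reads $Y_{j-1}=T_jY_j$, where
$$T_j=\begin{pmatrix}\dfrac{1+z^2}{2(1-b_j)}&-\dfrac{zb_j}{1-b_j}\\[2mm] z&0\end{pmatrix}=T_\infty+O(\lambda^j),\qquad T_\infty=\begin{pmatrix}1+z^2&-z\\ z&0\end{pmatrix}.$$
The matrix $T_\infty$ fixes $\zeta=(1,z)^{\mathsf T}$, and its spectral radius at $z=1$ is $1$.

Take $1<\gamma<1/\lambda$. Choose a norm on $\mathbb C^2$ and a small disc $\Omega$ about $1$ on which both $|z|$ and the operator norm of $T_\infty$ are at most $\gamma$. Then $T_{j+1}\cdots T_l=O(\gamma^{l-j})$ on $\Omega$. Also $T_{l+1}\zeta-\zeta=O(\lambda^l)$. So consecutive terms of the sequence $T_{j+1}\cdots T_l\zeta$, $l\ge j$, differ by $O(\gamma^{l-j}\lambda^l)$. The sequence therefore converges uniformly on $\Omega$ to a vector $Y_j=\zeta+O(\lambda^j)$, and $Y_{j-1}=T_jY_j$. This gives a solution of (15), analytic on $\Omega$, with
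$$u_j=z^j\bigl(1+O(\lambda^j)\bigr).$$

For real $z<1$ in $\Omega$, put $N=\sum_j\nu_ju_j$ and $L=\sum_j\nu_ju_jr_j$. Since $\gamma\lambda<1$, the functions
$$N-\nu_\infty/\theta\qquad\text{and}\qquad L-\nu_\infty\sum_jR(j)z^j$$
extend to bounded analytic functions on $\Omega$. Let $d\ge0$ be an integer bounding the degree of $R$. Then $\theta N$ and $\theta^{d+1}L$ are analytic and bounded on $\Omega$. After shrinking $\Omega$, $\theta N$ is also bounded away from zero.

For real $z<1$ in $\Omega$, consider the summable row vector $\alpha=(\nu_ju_j)$. By reversibility and (15), $\alpha((1+\rho)I-P(f))$ vanishes outside state $0$. Multiplying by $G_\rho(f)$ shows that $\alpha$ is a multiple of row $0$ of $G_\rho(f)$. That row has sum $1/\rho$. Hence
$$G_\rho(f)_{0j}=\frac{\nu_ju_j}{\rho N},\qquad V_\rho(f)_0=\frac L{\rho N}.$$
The first formula gives $G_\rho(f)_{00}=O(1/\theta)$. Since $G_\rho(f)_{00}\ge(\beta\varepsilon)^{2j}G_\rho(f)_{jj}$, the scale is admissible.

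The second formula shows that $\theta^{d+2}V_\rho(f)_0$ extends to a bounded analytic function on $\Omega$. The same follows for each fixed state, by induction, from
$$b_jV_\rho(f)_{j+1}=(1+\rho)V_\rho(f)_j-(1-b_j)V_\rho(f)_{\max(j-1,0)}-r_j .$$
Cauchy's estimates give (E$_\infty$), and the convergence of the Taylor series gives (Q). Theorem 2 completes the proof. ∎

For the linear holding cost $R(j)=-j$, the proof gives $V_\rho(f)_0\sim-2(2\rho)^{-3/2}$. In this case no stationary policy has a finite average cost or a Laurent expansion in $\rho$.

## 5. Comments on the conditions.

We first derive our conditions, with $\theta=\rho$, from representative forms of the two main types of earlier hypothesis.

*Deviation matrices* (cf. [4], [11]). Let $\mu\ge1$ be a vector such that $|r(i,a)|\le\mu_i$ and $p(i,a)\mu$ is finite and continuous in $a$. Use the operator norm induced by $\sup_i|v_i|/\mu_i$. Suppose that $G_\rho(f)$ is bounded on $F$ for each $\rho$. Suppose also that there are matrices $P^*(f)$ and $H(f)$, bounded on $F$, with
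$$PP^*=P^*,\qquad(I-P)H=I-P^*,\qquad P^*H=0 .$$

Let $w^N$ be the optimal expectation of $\sum_t(1+\rho/2)^{-t}\min(\mu_{X_t},N)$. It is attained in $F$, so $w^N\le C\mu$ with $C$ independent of $N$. The increasing limit $w$ satisfies $\mu\le w\le C\mu$ and (W). For $\rho$ in an interval independent of $f$, the series
$$\rho^{-1}P^*r+\sum_{k\ge0}(-\rho)^kH^{k+1}r$$
converges geometrically, uniformly in $f$, and solves $(1+\rho)v=r+Pv$. By (1) it equals $V_\rho(f)$. Thus (E$_\infty$) and (Q) hold.

*Return times* (cf. [9]). Let $\tau$ be the first time $t\ge1$ at a fixed state $0$. Suppose that $\mathbb E_i^f\sum_{t<\tau}(1+t)^N(1+|r(X_t,a_t)|)$ is bounded in $f$ for all $i$ and $N$. Then
$$V_\rho(f)_i=R_i+\frac{\phi_iR_0}{1-\phi_0},\qquad R_i=\mathbb E_i^f\sum_{t<\tau}\beta^{t+1}r(X_t,a_t),\quad\phi_i=\mathbb E^f_i\beta^\tau .$$
By Taylor's formula, $R_i$, $\phi_i$ and $(1-\phi_0)/\rho$ have uniform expansions of every order. The last has constant term $\mathbb E_0^f\tau\ge1$. Hence (E$_\infty$) holds.

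The following three examples have finite action sets and bounded rewards.

**EXAMPLE 1.** *For each $n\ge-1$, the remainder $o(\rho^n)$ in Theorem 1 cannot be replaced by $O(\rho^n)$, and $n+1$ in Theorem 3 cannot be replaced by $n$.*

We adapt a mechanism familiar from models with compact action sets; cf. Bather [1]. Take a finite closed uncontrolled set $\Gamma$ containing a state $c$ of discounted reward $\beta(1-\beta)^n$. For $n=-1$, use an absorbing state with reward $1$. For $n\ge0$, use a path with rewards $(-1)^l\binom nl$, $0\le l\le n$, followed by absorption with reward $0$.

Add states $0,1,2,\dots$ and an absorbing state $\partial$, all with reward $0$. From $0$ the system moves to $k\ge1$ with probability $2^{-k}$. At $k$ one may return to $0$ or exit. An exit leads to $c$ with probability $1-1/k$, and otherwise to $\partial$.

Outside $\Gamma$ we have $V_\rho(\pi)_i=\beta(1-\beta)^n\,\mathbb E^\pi_i\beta^{\tau_c}$. So (5) holds with $O(\rho^n)$, and (14) holds for $k\le n$. Moreover $\rho^{-n}V_\rho(\pi)_0\to\mathbb P_0^\pi(\tau_c<\infty)$. This probability is less than $1$ for every policy, and it equals $1-1/k$ for the policy which exits only at $k$. Hence no policy is $n$-discount optimal.

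The finite set $\Gamma\cup\{\partial,0,1\}$ is entered in one step with probability at least $1/2$, whatever the state and action. So (D) holds with the same data for all $f$. With $n=0$, [10, Theorem 3] shows that (UD) fails. Thus the simultaneous Doeblin condition of [8] does not imply (UD), a question raised in [10, Section 5].

**EXAMPLE 2.** *Admissibility cannot be dropped, even if (E$_\infty$) and (Q) hold.*

Take $\theta=\sqrt{1-\beta}$. Let $L\ge1$ be an integer random variable with $\mathbb P(L>t)=4^{-t}\binom{2t}{t}/(t+1)$. The generating function of the Catalan numbers gives $\sum_t\beta^t\,\mathbb P(L>t)=2/(1+\theta)$. In particular $\mathbb EL=2$.

From state $0$, which has reward $0$, the system moves to $k\ge1$ with probability $2^{-k}$. At $k$ one declines or accepts. In either case the system then spends $L$ periods in a line of countdown states, one line for each decision, and returns to $0$. Declining earns nothing. Accepting earns $2-16^{-k}$ at once, and $-1$ in each of the $L$ periods.

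Valued at the start of its cycle, an acceptance at $k$ is worth $\beta^2(2\theta-16^{-k})$. The expected discount over a cycle is
$$\phi=\mathbb E\beta^{L+2}=\beta^2\bigl(1-2\theta^2/(1+\theta)\bigr)\ge1-4\theta^2 .$$
If $f$ accepts on the set $J$, then
$$V_\rho(f)_0=\frac{\beta^2}{1-\phi}\sum_{k\in J}2^{-k}(2\theta-16^{-k}).$$
At any other state, the discounted reward is one of at most two affine functions of $V_\rho(f)_0$, with coefficients rational in $\theta$. Thus (E$_\infty$) and (Q) hold. For each $f$ we have $V_\rho(f)_0\le0$ when $\rho$ is small.

Let $\pi$ accept at $k$ during the first $16^k$ cycles only. Then
$$V_\rho(\pi)_0=\beta^2\sum_{k\ge1}2^{-k}(2\theta-16^{-k})\sum_{0\le t<16^k}\phi^t .$$
The negative terms total at most $1$ in modulus. At $\theta=4^{-K}$ we have $\phi^t\ge(3/4)^{16}$ for $t<16^K$. Therefore $V_\rho(\pi)_0\ge\beta^2(3/4)^{16}2^{K+1}-1$, which tends to infinity with $K$. No $f\in F$ is 0-discount optimal.

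**EXAMPLE 3.** *Condition (Q) cannot be dropped from Theorem 2(b).*

We use a function modelled on Stieltjes' example in the moment problem. Let $\Phi(z)=e^{-u}\sin u$, where $u=(1-z)^{-1/4}$. On the unit disc $|\arg u|\le\pi/8$. So $\Phi$ is smooth on the closed disc, and all its derivatives vanish at $z=1$. Its Taylor coefficients $c_t$ at $0$ are real, and $C=\sum_t|c_t|<\infty$.

Let state $0$ have two actions, both with reward $0$, and let all other states be uncontrolled. The first action leads to an absorbing state with reward $0$. The second leads, with probability $|c_t|/C$, to a path which pays $\operatorname{sign}c_t$ at time $t+1$ and nothing else. Every policy has $V_\rho(\pi)_0=s\beta^2\Phi(\beta)/C$, where $s$ is its probability of choosing the second action. Condition (E$_\infty$) holds with $\theta=\rho$. But $\Phi(\beta)$ changes sign infinitely often as $\beta\to1$, so no policy is Blackwell optimal.
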